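# Sharp Eigenvalue Matching Bounds for Normal Matrices under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a normal matrix are perfectly conditioned, but noise usually destroys normality. It is then unclear how closely the two spectra can be matched with multiplicities. For an $n\times n$ normal matrix $A$ and an arbitrary perturbation $E$, the best general bound we know on the matching distance is $n\|E\|$, due to Sun (1996). We prove the bound $5(\sqrt n+1)\|E\|$, which is optimal up to a constant factor. More generally, if $A$ has at most $m$ distinct eigenvalues, we show that the worst-case ratio of the matching distance to $\|E\|$ has order $\min\{m,\sqrt{m\log(en/m)}\}$ for all $1\le m\le n$. The proof reduces matching to a bound on the inverse of the perturbed matrix on an invariant subspace. We obtain that bound by integrating high powers of $1/z$, in a way that resembles the contour bootstrapping argument of Tran and Vishnoi for $1/z$. No eigengap is assumed.

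## 1 Introduction

Normal matrices include the Hermitian, unitary and circulant matrices, and computing their eigenvalues is a basic task in scientific computing. Because of rounding or measurement error, one usually obtains the eigenvalues of a nearby matrix $\tilde A=A+E$, which need not be normal.

Let $\lambda_1,\dots,\lambda_n$ and $\tilde\lambda_1,\dots,\tilde\lambda_n$ be the eigenvalues of $A$ and $\tilde A$, listed with algebraic multiplicity. By the Bauer–Fike theorem [1], each $\tilde\lambda_j$ is within the spectral norm $\|E\|$ of some $\lambda_i$. This does not pair the two lists, since many perturbed eigenvalues may gather near one $\lambda_i$ and leave others unrepresented. The standard measure that respects multiplicities is the *optimal matching distance*
$$
\operatorname{md}(A,\tilde A):=\min_{\pi}\max_{1\le i\le n}|\lambda_i-\tilde\lambda_{\pi(i)}|,
$$
where $\pi$ ranges over permutations. This leads to a classical problem of matrix perturbation theory: *for normal $A$ and arbitrary $E$, how fast can $\operatorname{md}(A,\tilde A)/\|E\|$ grow with $n$?*

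A continuity argument bounds the ratio by $2n-1$; see [2, 12]. Sun [13] improved this to $n$. For Hermitian $A$, Kahan [8] showed that the worst case has order $\log n$. For normal $A$ the ratio can have order $\sqrt n$, as examples from the theory of nilpotent approximation show [5, Ch. 2]. To our knowledge, the gap between $\sqrt n$ and $n$ has remained open.

**Our contributions.** We close this gap by proving
$$
\operatorname{md}(A,\tilde A)\le 5(\sqrt n+1)\|E\|
$$
(Theorem 2.1). We also determine the worst case, up to absolute constants, for every dimension $n$ and every bound $m$ on the number of distinct eigenvalues (Theorem 2.3). The main tool is an inverse bound on arbitrary invariant subspaces of $\tilde A$ (Theorem 2.2). Section 4 extends the main bound to diagonalizable matrices and gives a version that depends only on the degree of the minimal polynomial of $\tilde A$.

Our contour argument has a parallel in the work of Tran and Vishnoi [14] on low-rank inverses of noisy symmetric matrices. They write the inverse on a selected group of eigenvalues as a contour integral of the non-entire function $1/z$. They then *bootstrap*: the quantity being estimated is made to reappear in its own upper bound, with a coefficient below one. Their coefficient is small because of an eigengap, which is unavailable in the matching problem. We get a small coefficient by integrating $z^{-N}$, with $N$ proportional to the dimension of the subspace. Applying the inverse $N$ times turns out to cost only $O(\sqrt N)\|E\|$, and this is the source of the square root.

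**Related work.** If both matrices are normal, the ratio is bounded by an absolute constant, by a theorem of Bhatia, Davis and McIntosh [3]. Our use of Hall's theorem and intersecting subspaces follows their approach. In the Frobenius norm, Sun [13] extended the Hoffman–Wielandt inequality [6] to arbitrary $\tilde A$ with the sharp factor $\sqrt n$. His spectral-norm bound loses a second factor $\sqrt n$ through $\|E\|_F\le\sqrt n\|E\|$. The refinements in [9, 16] use additional structure of $\tilde A$ or $E$, and their worst-case order in the spectral norm is still $n$.

Our treatment of rational generating functions is in the spirit of Turán's power sum method [15]. Lemma 5.4 is a growth estimate of Carleman type, proved by a mean-value iteration like Domar's [4]. The lower bound uses a damped version of Kahan's triangular matrix with entries $1/(j-i)$, together with the quantitative form of Lin's theorem due to Kachkovskiy and Safarov [7]. The lower-bound orders $\log n$ and $\sqrt n$ at the two ends of the range are not new.

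## 2 Theoretical results

**Setup.** Unless stated otherwise, $A\in\mathbb C^{n\times n}$ is normal, $E$ is arbitrary, $\tilde A=A+E$, and $\varepsilon:=\|E\|>0$. Subspaces carry the Euclidean norm, $\sigma_{\min}$ denotes the least singular value, and $\log$ is the natural logarithm. For $1\le m\le n$, define
$$
K(n,m):=\sup\frac{\operatorname{md}(A,A+E)}{\|E\|}.
$$
The supremum is over $E\neq0$ and normal $n\times n$ matrices $A$ with at most $m$ distinct eigenvalues.

**Goal and classical baseline.** We seek the order of $K(n,m)$, and in particular of $K(n,n)$. The continuity argument (Appendix A) and Sun's theorem give
$$
K(n,m)\le\min\{2m-1,\;n\}. \tag{1}
$$

**Main result.**

**Theorem 2.1 (Matching bound for normal matrices).** *For every normal $A\in\mathbb C^{n\times n}$ and every $E$,*
$$
\operatorname{md}(A,A+E)\le5(\sqrt n+1)\|E\|.
$$

The estimate behind this theorem has the following form.

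**Theorem 2.2 (Inverse bound on an invariant subspace).** *Let $\mathcal S$ be an invariant subspace of $\tilde A$ of dimension $k\ge1$. If $z\in\mathbb C$ has distance $d\ge20\sqrt k\,\|E\|$ from the spectrum of $\tilde A|_{\mathcal S}$, then*
$$
\big\|\big((\tilde A-zI)|_{\mathcal S}\big)^{-1}\big\|\le 5/d .
$$

The eigenvalues belonging to $\mathcal S$ need not be separated from the remaining ones. The point $z$ may even be an eigenvalue of $A$ or of $\tilde A$.

**The exact order.** The next result shows that Theorem 2.1 is sharp, and improves it when $A$ has few distinct eigenvalues.

**Theorem 2.3 (Sharp dependence on both parameters).** *There is an absolute constant $c>0$ such that, for all $1\le m\le n$,*
$$
c\,\min\Big\{m,\sqrt{m\log\tfrac{en}{m}}\Big\}\le K(n,m)\le\min\Big\{2m-1,\;200\sqrt{m\log\tfrac{en}{m}}\Big\}.
$$

**Comparison to the classical bound.** Theorem 2.1 is smaller than Sun's bound for every $n\ge35$, and the gain grows like $\sqrt n$. By Theorem 2.3, the factor $2m-1$ in (1) has the right order precisely when $m=O(\log n)$. For an intermediate example, take $m=\lceil\sqrt n\,\rceil$. Then (1) gives $O(\sqrt n)$, while the true order is $n^{1/4}\sqrt{\log n}$.

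## 3 Proof overview

The proofs of Theorems 2.1 and 2.2 are short enough to give here in full. First, a large matching distance produces an invariant subspace on which a shift of $\tilde A$ has large eigenvalues but a small singular value. Second, contour bootstrapping limits how far apart these two quantities can be. The third step compares the two estimates.

**Step 1: From the matching distance to a restricted inverse.**

**Lemma 3.1.** *Suppose that $A$ has at most $m$ distinct eigenvalues and that $d:=\operatorname{md}(A,\tilde A)>0$. There are an invariant subspace $\mathcal S$ of $\tilde A$, of dimension $k\ge1$, and an eigenvalue $\lambda$ of $A$ with the following property. Every eigenvalue of $T:=(\tilde A-\lambda I)|_{\mathcal S}$ has modulus at least $d$, and*
$$
\sigma_{\min}(T)\le\sqrt{\min\{m,\;n+1-k\}}\;\varepsilon .
$$

*Proof.* Join $i$ to $j$ when $|\lambda_i-\tilde\lambda_j|<d$. This bipartite graph has no perfect matching. By Hall's theorem, some set $\mathcal J$ of $k$ indices $j$ has at most $k-1$ neighbors. Hence there is a set $\mathcal I$ of size $n+1-k$ such that $|\lambda_i-\tilde\lambda_j|\ge d$ for all $i\in\mathcal I$ and $j\in\mathcal J$.

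Take a Schur decomposition of $\tilde A$ in which the eigenvalues indexed by $\mathcal J$ come first, and let $\mathcal S$ be the span of the first $k$ Schur vectors. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_n$. Counting dimensions gives a unit vector
$$
x\in\mathcal S\cap\operatorname{span}\{u_i:i\in\mathcal I\}.
$$

The set $\{\lambda_i:i\in\mathcal I\}$ has $s\le\min\{m,n+1-k\}$ elements. For one of them, say $\lambda$, the orthogonal projection $Q$ onto $\ker(A-\lambda I)$ satisfies $\|Qx\|\ge s^{-1/2}$. The eigenvalues of the corresponding $T$ have modulus at least $d$, so $y:=T^{-1}x$ is defined. Normality gives $Q(A-\lambda I)=0$, and therefore
$$
s^{-1/2}\le\|Q(A-\lambda I+E)y\|=\|QEy\|\le\varepsilon/\sigma_{\min}(T).\qquad\blacksquare
$$

**Step 2: Contour bootstrapping for $f(z)=z^{-N}$.** Subtracting the same multiple of $I$ from $A$ and $\tilde A$ preserves normality and leaves $E$ unchanged. We may therefore work in the following setting: $\mathcal S$ is a $k$-dimensional invariant subspace of $\tilde A$, and all eigenvalues of $T=\tilde A|_{\mathcal S}$ have modulus at least $d>0$.

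Put $\sigma:=\sigma_{\min}(T)$. Choose a unit vector $x_0\in\mathcal S$ with $\|T^{-1}x_0\|=1/\sigma$, and define
$$
x_j:=T^{-j}x_0,\qquad v(z):=(T-zI)^{-1}x_0=\sum_{j\ge0}z^jx_{j+1}\quad(|z|<d).
$$
A circle $\Gamma=\{|z|=r\}$ with $0<r<d$ separates the pole of $z^{-N}$ from the spectrum of $T$. Cauchy's formula gives
$$
x_N=\frac1{2\pi\mathbf i}\int_\Gamma z^{-N}v(z)\,dz\qquad(N\ge1). \tag{2}
$$

We want to bound the integrand in terms of $\|x_N\|$ itself. For $y\ne0$, write $\tau(y):=\|Ay\|/\|y\|$. Without noise, the familiar inequality $\|Ay\|^2\le\|A^2y\|\|y\|$ says that $\tau(y)\le\tau(Ay)$. The next lemma shows that noise enters this inequality only at second order.

**Lemma 3.2.** *If $\tilde Ay\ne0$, then $\tau(y)^2\le\tau(\tilde Ay)^2+\varepsilon^2$.*

*Proof.* Assume $\|y\|=1$, and put $w=\tilde Ay/\|\tilde Ay\|$. Since $Ay=\tilde Ay-Ey$, the component of $Ay$ orthogonal to $w$ has norm at most $\varepsilon$. By normality, the component along $w$ has norm
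$$
|\langle Ay,w\rangle|=|\langle y,A^*w\rangle|\le\|A^*w\|=\|Aw\|=\tau(\tilde Ay).
$$
Adding the squares proves the claim. $\blacksquare$

We have $\tau(x_1)\le\sigma+\varepsilon$ and $\tilde Ax_j=x_{j-1}$. Lemma 3.2 thus gives $\tau(x_j)^2\le(\sigma+\varepsilon)^2+(j-1)\varepsilon^2$ for $j\ge1$. Also, $\|x_{j-1}\|\le(\tau(x_j)+\varepsilon)\|x_j\|$. Consequently,
$$
\|x_j\|\le\rho_N^{\,N-j}\|x_N\|\quad(0\le j\le N),\qquad
\rho_N:=\sqrt{(\sigma+\varepsilon)^2+(N-1)\varepsilon^2}+\varepsilon. \tag{3}
$$
Together, (2) and (3) yield the following lemma, proved at the end of this section.

**Lemma 3.3 (Bootstrapping for inverse powers).** *In the setting above,*
$$
d<\tfrac52\,\rho_{4k+1}=\tfrac52\Big(\sqrt{(\sigma+\varepsilon)^2+4k\varepsilon^2}+\varepsilon\Big).
$$

**Step 3: Completing the proofs of Theorems 2.1 and 2.2.** Let $d=\operatorname{md}(A,\tilde A)$, which we may assume is positive. Take $T$ from Lemma 3.1 and put $\ell=n+1-k\ge1$. Then $\sigma\le\sqrt\ell\,\varepsilon$, and
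$$
(\sqrt\ell+1)^2+4k=4n+5-3\ell+2\sqrt\ell\le4n+4\le(2\sqrt n+1)^2 .
$$
Lemma 3.3 gives $d<5(\sqrt n+1)\varepsilon$, which proves Theorem 2.1.

For Theorem 2.2, translate $z$ to the origin. The triangle inequality in $\mathbb R^2$ gives
$$
\rho_{4k+1}\le\sigma+(\sqrt{4k+1}+1)\varepsilon\le\sigma+4\sqrt k\,\varepsilon\le\sigma+d/5 .
$$
By Lemma 3.3, $2d/5<\sigma+d/5$. Hence $\|T^{-1}\|=1/\sigma\le5/d$. $\blacksquare$

**Proving the bootstrapping lemma (Lemma 3.3).** Put $N=4k+1$, $\rho=\rho_N$ and $F=\|x_N\|>0$. Suppose for a contradiction that $d\ge5\rho/2$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $T$, and set
$$
q(z):=\det(I-zT^{-1})=\prod_{j=1}^k(1-z/\mu_j)=\sum_{i=0}^kq_iz^i .
$$
By the adjugate formula, $q(z)v(z)=\operatorname{adj}(I-zT^{-1})\,x_1$ is a vector polynomial of degree less than $k$. Multiplying the two power series therefore gives the finite identity
$$
q(z)v(z)=\sum_{i+j<k}q_i\,z^{i+j}x_{j+1}. \tag{4}
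$$

Take $\Gamma=\{|z|=2\rho\}$, whose radius is at most $4d/5$. Since $|\mu_j|\ge d$,
$$
|q(z)|\ge5^{-k}\quad(z\in\Gamma),\qquad \sum_i|q_i|\rho^i\le(1+\rho/d)^k\le(7/5)^k .
$$
By (3), $\|x_{j+1}\|\le\rho^{4k-j}F$ for $0\le j<k$. Substituting into (4), we obtain for $z\in\Gamma$
$$
\|v(z)\|\le5^k\rho^{4k}F\sum_{i+j<k}|q_i|\rho^i2^{i+j}
\le5^k\rho^{4k}F\,(7/5)^k\,2^k=14^k\rho^{4k}F .
$$
Now (2) gives
$$
F\le\frac1{2\pi}\int_\Gamma|z|^{-N}\|v(z)\|\,|dz|\le(2\rho)^{-4k}\,14^k\rho^{4k}F=(7/8)^kF .
$$
This is impossible, because $F>0$ and $k\ge1$. $\blacksquare$

## 4 Extensions of Theorem 2.1

For a diagonalizable matrix, the matching form of the Bauer–Fike theorem carries the factor $2n-1$ [12, Ch. IV]. This factor improves in the same way.

**Corollary 4.1 (Diagonalizable matrices).** *Let $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, where $A$ need not be normal. For every $E$,*
$$
\operatorname{md}(A,A+E)\le5(\sqrt n+1)\,\|X\|\,\|X^{-1}\|\,\|E\|.
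$$

*Proof.* Apply Theorem 2.1 to $\Lambda$ and the perturbation $X^{-1}EX$. $\blacksquare$

If multiplicities are ignored, the dimension can be replaced by an algebraic degree.

**Corollary 4.2 (Dimension-free bounds).** *Let $A$ be normal.*

1. *If the minimal polynomial of $\tilde A$ has degree at most $k$, then the Hausdorff distance between the spectra of $A$ and $\tilde A$ is at most $5(\sqrt k+1)\|E\|$.*
2. *If $\tilde A^k=0$, then $\|A\|\le\sqrt k\,\|E\|$.*

*Proof.* For the first claim, let $Au=\lambda u$ with $\|u\|=1$, and suppose that $\lambda$ has distance $d>0$ from the spectrum of $\tilde A$. The invariant subspace $\mathcal S=\operatorname{span}\{\tilde A^ju:j\ge0\}$ has dimension at most $k$. For $T=(\tilde A-\lambda I)|_{\mathcal S}$ we have $\sigma\le\|Tu\|\le\varepsilon$. Lemma 3.3 gives
$$
d<\tfrac52(\sqrt{4k+4}+1)\varepsilon\le5(\sqrt k+1)\varepsilon .
$$
The other direction of the Hausdorff distance is the Bauer–Fike theorem.

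For the second claim, fix $y\ne0$, and let $j\le k-1$ be the largest index with $\tilde A^jy\ne0$. Then $A\tilde A^jy=-E\tilde A^jy$, so $\tau(\tilde A^jy)\le\varepsilon$. Applying Lemma 3.2 $j$ times gives $\tau(y)^2\le k\varepsilon^2$. $\blacksquare$

## 5 Refinement of Theorem 2.1

This section proves the new upper bound in Theorem 2.3.

**Theorem 5.1.** *If the normal matrix $A$ has at most $m\le n$ distinct eigenvalues, then*
$$
\operatorname{md}(A,\tilde A)\le200\sqrt{m\log(en/m)}\;\|E\| .
$$

**Proof of Theorem 5.1.** Scale so that $\varepsilon=1$, and put $d=\operatorname{md}(A,\tilde A)$. We may assume that $d\ge200\sqrt m$, since otherwise the bound holds. Apply Lemma 3.1, translate $\lambda$ to the origin, and use the notation of Section 3. In particular, $\sigma\le\sqrt m$.

Let $\Omega$ be the union of the closed discs of radius $2$ about the eigenvalues of $A$. Its area is at most $4\pi m$. For $z\notin\Omega$, the resolvent $R=(zI-A)^{-1}$ has norm at most $1/2$, so $\tilde R=(zI-\tilde A)^{-1}$ exists. Here the resolvent bootstrapping of [14] applies: the identity $\tilde R=R+RE\tilde R$ gives $\|\tilde R\|\le\frac12+\frac12\|\tilde R\|$. Since $v(z)=-\tilde Rx_0$, we obtain
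$$
\|v(z)\|\le1\qquad(|z|<d,\ z\notin\Omega). \tag{5}
$$

Every circle available in (2) may cross $\Omega$. To control these crossings, define
$$
\varphi(z):=\max\{0,\log\|v(z)\|\},\qquad M(r):=\max_{|z|\le r}\varphi(z)\quad(r<d).
$$
The function $\varphi$ is continuous, nonnegative and subharmonic on $|z|<d$. By (5), it vanishes outside $\Omega$. We use three lemmas, proved in Section 6 under the present assumptions.

**Lemma 5.2.** $M(d/4)\ge m$.

**Lemma 5.3.** $M(d/2)\le4n$.

**Lemma 5.4.** $M(d/4)\le2^{-J}M(d/2)$, *where* $J=\lfloor d^2/(512m)\rfloor$.

These lemmas give $2^J\le4n/m$. Therefore
$$
d^2\le512m(J+1)\le512m\log_2(8n/m)\le1536\,m\log(en/m),
$$
which proves the theorem. $\blacksquare$

## 6 Contour estimates

### 6.1 The inner circle

We prove Lemma 5.2. Since $\sigma\le\sqrt m$ and $\varepsilon=1$, we have $\rho_{m+1}\le\sqrt{5m}+1\le4\sqrt m$. Apply (3) and (2) with $N=m+1$ and $r=d/4\ge50\sqrt m$:
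$$
1=\|x_0\|\le(4\sqrt m)^{m+1}\|x_{m+1}\|\le(4\sqrt m)^{m+1}r^{-m}e^{M(r)} .
$$
Because $4\sqrt m\le4^m$, this gives $e^{M(r)}\ge\big(r/(16\sqrt m)\big)^m\ge(50/16)^m\ge e^m$. $\blacksquare$

### 6.2 The outer circle

We prove Lemma 5.3. Fix $z_0$ with $|z_0|\le d/2$, and consider the segments of length $d/4$ that start at $z_0$. If each met $\Omega$ in a set of length more than $d/8$, polar integration would give
$$
\operatorname{area}(\Omega)\ge\pi(d/8)^2>4\pi m .
$$
Hence some segment has at least half of its length outside $\Omega$.

This segment lies in $|z|\le3d/4$, where $|q|\le2^k$. By (5), $\|qv\|\le2^k$ on at least half of it. By (4), $qv$ is a polynomial of degree less than $k$, so the Remez inequality (Theorem B.1) gives $\|q(z_0)v(z_0)\|\le8^k2^k$. Finally, $|q(z_0)|\ge2^{-k}$. Thus $\varphi(z_0)\le k\log32\le4n$. $\blacksquare$

### 6.3 The intermediate circles

We prove Lemma 5.4. Note that $J\ge1$. Put $h=d/(8J)$ and $r_j=d/4+2jh$ for $0\le j\le J$. Let $a_j$ be the area of $\Omega\cap\{r_{j-1}<|z|<r_j\}$, so that $\sum_ja_j\le4\pi m$.

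If $|z|=r_{j-1}+h$, the open disc of radius $h$ about $z$ lies in the $j$th annulus. The sub-mean-value inequality gives $\varphi(z)\le a_jM(r_j)/(\pi h^2)$. By the maximum principle,
$$
M(r_{j-1})\le\frac{a_j}{\pi h^2}\,M(r_j).
$$
Chaining these bounds and using the arithmetic–geometric mean inequality, we get
$$
M(d/4)\le\Big(\frac{4m}{Jh^2}\Big)^JM(d/2)=\Big(\frac{256mJ}{d^2}\Big)^JM(d/2)\le2^{-J}M(d/2).\qquad\blacksquare
$$

## 7 Sharpness of the bounds

We now prove the lower bound in Theorem 2.3. If $\tilde A$ is nilpotent and $A$ is normal, then $\operatorname{md}(A,\tilde A)=\|A\|$. We construct a nilpotent matrix of large norm that is close to a normal matrix whose spectrum lies in a thin rectangle. Rounding that spectrum to a lattice then leaves few distinct eigenvalues.

### 7.1 A nearly normal nilpotent matrix

Fix a real number $\alpha\ge2$ and an integer $\nu\ge64\alpha$, and put $L=\log(\nu/\alpha)$. For $j\in\mathbb Z$, define
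$$
s_j:=1+\frac{\max\{0,\min\{j,\nu-j\}\}}{\alpha},\qquad\gamma_j:=\frac1{s_j},\qquad w_j:=1-\gamma_j .
$$
Then $|s_i-s_j|\le|i-j|/\alpha$ and $0\le w_j<1$. Moreover, $w_j=0$ unless $0<j<\nu$. For $i\le j$, put $p(i,j):=w_iw_{i+1}\cdots w_{j-1}$, with $p(i,i)=1$. Let $Z$ be the strictly upper triangular $\nu\times\nu$ matrix with entries
$$
Z_{ij}:=\frac{p(i,j)}{j-i}\qquad(1\le i<j\le\nu).
$$

**Lemma 7.1.** *The matrix $Z$ satisfies*
$$
\text{(a) }\ \tfrac1{32}L\le\|Z\|\le L,\qquad
\text{(b) }\ \|Z-Z^*\|\le\pi,\qquad
\text{(c) }\ \|Z^*Z-ZZ^*\|\le77/\alpha .
$$

*Proof of (a).* Let $w=\max_jw_j$. The $t$th superdiagonal of $Z$ has norm at most $w^t/t$. Hence
$$
\|Z\|\le-\log(1-w)\le\log\big(1+\nu/(2\alpha)\big)\le L .
$$
For the lower bound, take integers $\nu/4\le i\le\nu/2$ and $1\le t\le\nu/(8\alpha)$. Each factor in $p(i,i+t)$ is at least $1-4\alpha/\nu$, so $p(i,i+t)\ge1/2$. There are at least $\nu/8$ such indices $i$, and all entries of $Z$ are nonnegative. Testing on the constant vector gives
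$$
\|Z\|\ge\frac1\nu\sum_{i,j}Z_{ij}\ge\frac1{16}\log\frac{\nu}{8\alpha}\ge\frac L{32}.
$$

*Proof of (b).* Let $e_1,\dots,e_\nu$ be the standard basis. Define unit vectors by $g_1=e_1$ and $g_{j+1}=w_jg_j+(1-w_j^2)^{1/2}e_{j+1}$. Their Gram matrix $G$ satisfies $G_{ij}=p(i,j)$ for $i\le j$. Thus $Z-Z^*$ is the entrywise product of $G$ with the matrix that has zero diagonal and off-diagonal entries $1/(j-i)$. Theorem B.2 gives the claim.

*Proof of (c).* Write $H=Z^*Z-ZZ^*$. For $1\le i\le l\le\nu$ and $D=l-i$, direct multiplication gives
$$
H_{il}=p(i,l)\sum_{t\ge1}\frac{p(i-t,i)^2-p(l,l+t)^2}{t(t+D)}. \tag{6}
$$
The sum may run over all $t\ge1$ because the products vanish when $i-t\le0$ or $l+t>\nu$, respectively. We compare each product with one whose weights are constant.

Fix $j$, and let $P_t$ denote either $p(j-t,j)$ or $p(j,j+t)$. If $t\le\alpha s_j/2$, every index $a$ in this product satisfies $s_j/2\le s_a\le3s_j/2$. It follows that
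$$
w_a,\,w_j\le e^{-2\gamma_j/3},\qquad|w_a-w_j|=|s_a-s_j|\,\gamma_a\gamma_j\le2t\gamma_j^2/\alpha .
$$
Replacing the $2t$ factors of $P_t^2$ one at a time, and using $2t-1\ge t$, gives
$$
|P_t^2-w_j^{2t}|\le\frac{4t^2\gamma_j^2}{\alpha}\,e^{-2t\gamma_j/3}.
$$
For larger $t$, bound the difference by $1$ and use $\sum_{t>x}t^{-2}\le2/x$ for $x\ge1$. Altogether,
$$
\sum_{t\ge1}\frac{|P_t^2-w_j^{2t}|}{t^2}\le\frac{6\gamma_j}\alpha+\frac{4\gamma_j}\alpha=\frac{10\gamma_j}{\alpha}. \tag{7}
$$

Next, the derivative of $s\mapsto\log\big(1-(1-1/s)^2\big)$ has modulus at most $1/s$ on $[1,\infty)$. The differences $w_i^{2t}-w_l^{2t}$ have the same sign for all $t$. So, for $D\ge1$,
$$
\sum_{t\ge1}\frac{|w_i^{2t}-w_l^{2t}|}{t(t+D)}
\le\frac1D\left|\log\frac{1-w_i^2}{1-w_l^2}\right|
\le\frac{\gamma_i+\gamma_l}{\alpha}. \tag{8}
$$
For $D=0$ the sum on the left is zero. Combining (6), (7) and (8), we obtain
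$$
|H_{il}|\le\frac{11}\alpha(\gamma_i+\gamma_l)\,p(i,l)\qquad(i\le l). \tag{9}
$$

It remains to sum along a row $i$. For $l\ge i$, the inequality $s_{l+1}\le s_l+1/2$ gives
$$
s_l\,p(i,l)-s_{l+1}\,p(i,l+1)=(s_l-w_ls_{l+1})\,p(i,l)\ge\tfrac12\,p(i,l).
$$
Also, $\gamma_lp(i,l)=p(i,l)-p(i,l+1)$. Both expressions telescope, so
$$
\sum_{l\ge i}p(i,l)\le2s_i,\qquad\sum_{l\ge i}\gamma_l\,p(i,l)\le1 .
$$
For $l<i$, use $p(l,i)\le p(l+1,i)$ and run the same argument leftward from $i-1$. This gives
$$
\sum_{l<i}p(l,i)\le2s_{i-1}\le3s_i,\qquad\sum_{l<i}\gamma_l\,p(l,i)\le1 .
$$
The matrix $H$ is real symmetric. By (9), each of its absolute row sums is at most $7\cdot11/\alpha$, which proves (c). $\blacksquare$

### 7.2 Proof of the lower bound in Theorem 2.3

Put $\tilde A=\sqrt\alpha\,Z$. By Lemma 7.1(c) and Theorem B.3, some normal matrix lies within $9C_{\rm KS}$ of $\tilde A$. Keep its eigenvectors and round its eigenvalues to nearest Gaussian integers. This gives a normal matrix $A$ with
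$$
0<\|\tilde A-A\|\le b:=9C_{\rm KS}+1 .
$$
The distance is positive because a nonzero nilpotent matrix is not normal.

If $Au=\lambda u$ and $\|u\|=1$, then $|\lambda-\langle\tilde Au,u\rangle|\le b$. By Lemma 7.1(a) and (b), the spectrum of $A$ lies in the rectangle
$$
|\operatorname{Re}z|\le\sqrt\alpha\,L+b,\qquad|\operatorname{Im}z|\le\tfrac\pi2\sqrt\alpha+b .
$$
This rectangle contains $0$, and it contains at most $C_1\alpha L$ Gaussian integers for an absolute constant $C_1$.

Suppose that $\nu\le n$ and $C_1\alpha L\le m$. Pad both matrices with zeros to size $n$. Their matching distance is $\|A\|\ge\|\tilde A\|-\|\tilde A-A\|$, so $K(n,m)\ge\sqrt\alpha L/(32b)-1$. Taking $E=I$ shows that $K(n,m)\ge1$ always holds. Averaging these two bounds gives
$$
K(n,m)\ge\frac{\sqrt\alpha\,L}{64b}. \tag{10}
$$

We now choose the parameters. Let $C_2=\max\{2C_1,e^5\}$. If $m<20C_2$, the bound $K(n,m)\ge1$ suffices. Otherwise, set
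$$
L_0=5+\min\Big\{\log\frac nm,\ \frac m{4C_2}\Big\},\qquad
\alpha=\frac m{C_2L_0},\qquad \nu=\lceil\alpha e^{L_0}\rceil .
$$
These choices meet all the requirements:

- We have $L_0\le m/(2C_2)$, so $\alpha\ge2$.
- We have $64\alpha\le\alpha e^{L_0}\le e^5n/C_2\le n$, so $64\alpha\le\nu\le n$.
- We have $L_0\le L\le2L_0$, so $C_1\alpha L\le m$.

Hence (10) applies. Finally,
$$
\sqrt\alpha\,L\ge\sqrt{\frac{mL_0}{C_2}}\ge\frac1{2C_2}\sqrt{m\,\min\{m,\log(en/m)\}} .
$$
This is the required lower bound. Together with Theorem 5.1 and Appendix A, it proves Theorem 2.3. $\blacksquare$

## 8 Conclusion, limitations, and future work

Under arbitrary noise, the worst-case matching distance for an $n\times n$ normal matrix has order $\sqrt n\,\|E\|$. With at most $m$ distinct eigenvalues, the order is $\min\{m,\sqrt{m\log(en/m)}\}\,\|E\|$. Both upper bounds come from contour integrals for high powers of a restricted inverse.

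We have not optimized the constants, and we do not know whether $K(n,n)/\sqrt n$ converges. We also do not claim that Corollary 4.1 is sharp jointly in $n$ and the condition number. Theorem 5.1 does not use the shape of the spectrum, so it does not recover Kahan's logarithmic bound for all Hermitian matrices. Natural next questions are to find bounds that adapt to this shape, and to determine the sharp order for $\ell_p$ matching against the Schatten $p$-norm when $2<p<\infty$.

## Appendix A. The matching bound via classical methods

We recall why $K(n,m)\le2m-1$. Let $U$ be the union of the closed discs of radius $\varepsilon$ about the distinct eigenvalues of $A$. If $z\notin U$, then $\|(zI-A)^{-1}E\|<1$. Hence the spectrum of $A+tE$ lies in $U$ for $0\le t\le1$.

By continuity of eigenvalues, each connected component of $U$ contains equally many eigenvalues of $A$ and $\tilde A$, counted with multiplicity. A component consists of at most $m$ discs, so each of its points is within $(2m-1)\varepsilon$ of each of its centers. Any pairing within components gives the bound.

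## Appendix B. Some classical inequalities

**Theorem B.1 (Remez [10]).** *Let $\Delta$ be a compact real interval and $Y\subset\Delta$ a measurable set of positive length. Every real polynomial $P$ of degree at most $k$ satisfies*
$$
\max_\Delta|P|\le\big(4|\Delta|/|Y|\big)^k\sup_Y|P| .
$$

The same bound holds for the norm of a complex vector polynomial on a segment. To see this, parametrize the segment affinely and apply the theorem to $\operatorname{Re}\langle P,u\rangle$ for each unit vector $u$.

**Theorem B.2 (Hilbert and Schur [11]).** *Every finite square matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has spectral norm at most $\pi$. If $G$ is positive semidefinite with unit diagonal, then the entrywise product satisfies $\|G\circ X\|\le\|X\|$ for every $X$ of the same size.*

**Theorem B.3 (Kachkovskiy–Safarov [7]).** *There is a constant $C_{\rm KS}$, independent of the dimension, such that for every square complex matrix $B$ there is a normal matrix $B_0$ of the same size with*
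$$
\|B-B_0\|\le C_{\rm KS}\,\|B^*B-BB^*\|^{1/2}.
$$
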